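\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\anull}{a_{\mathsf{null}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}

\title{A Short Regret Analysis for Episodic Contextual Bandits\\ with Knapsacks under Conversion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short regret analysis of \textsf{Mimic-Opt-DP}, the algorithm of Cheung and Li for episodic contextual bandits with knapsacks. The proof uses a bound on opportunity costs, a comparison of empirical and true one-step gains, a telescoping sum, and a single martingale. Their main theorem is false in its stated generality. Its proof treats neighboring episodes as identically distributed, and treats the confidence bounds as independent of the stored contexts. We prove their bound, for the same algorithm, with two explicit additional terms. One vanishes for constant budgets, and the other vanishes under that independence. Two counterexamples show that neither term can be deleted. The second term is polylogarithmic in the number of episodes for tabular and generalized linear oracles. The first disappears, for arbitrary budgets, if the algorithm does not split its data.
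\end{abstract}

\section{Introduction}
In episodic contextual bandits with knapsacks, a decision maker (DM) serves $H$ requests in each of $T$ episodes, from a budget that is reset between episodes. Examples are a seller who restocks daily and a bidder with a daily spending limit. The DM must learn both the distributions of the requests' contexts and the probability that an offer is accepted. Cheung and Li \cite{CL} introduced this problem, together with the algorithm \textsf{Mimic-Opt-DP}. It stores contexts in a periodic set $\J$ of episodes, and feeds a confidence bound oracle in the others. Their main theorem \cite[Theorem 3.1]{CL} asserts that, with probability at least $1-9\delta$,
\begin{equation}\label{eq:claim}
\Reg(T)\le O\Big(\rmax LH\sqrt{T\log(LHT/\delta)}\Big)+O\Big(\rmax L\sum_{t\in[T]\setminus\J}W_t\Big).
\end{equation}
Here $\rmax$ and $L$ bound the reward and the consumption in one step, and $W_t$ is the total width of the confidence intervals at the actions played in episode $t$.

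How little is needed to prove such a bound? We write the dynamic program in terms of one-step gains. A gain lies in $[0,\rmax]$, and depends on the future only through $L$ opportunity costs. One uniform estimate on gains then replaces the induction over conditional probabilities in \cite{CL}. We also take expectations over a whole episode before passing to realized quantities. This removes their pathwise regret decomposition, and replaces their four martingales by one.

The statement itself needs a correction. Appendix B.4 of \cite{CL} treats two neighboring episodes as identically distributed, although their budgets may differ. Appendices B.2 and B.3 treat the confidence bounds as independent of the stored contexts, because the two datasets are disjoint. However, the stored contexts influence the actions, and the actions are given to the oracle. Each issue alone makes (\ref{eq:claim}) fail with linear regret (Proposition \ref{prop:counter}). We therefore do not prove (\ref{eq:claim}) verbatim. Theorem \ref{thm:main} adds one explicit term for each issue, and gives exactly (\ref{eq:claim}) when paired budgets agree and the asserted independence holds.

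\textbf{Related Works.} Our analysis draws on research on bandits with knapsacks, on planning with empirical distributions, and on adaptive data analysis.

Bandits with knapsacks originate in \cite{BKS}, and the conversion model in \cite{LS}. The closest work is \cite{CL}, and we know of no other analysis of its algorithm. Lemma \ref{lem:price} is their Lemma 3.2, and we include a condensed version of their argument. The induction for optimism and the idea of pairing neighboring episodes also come from their proof. No result of \cite{CL} is assumed. The opportunity-cost form of the Bellman equation is classical in revenue management \cite{TvR}.

Merlis \cite{Merlis} analyzes planning with empirical lookahead distributions by concentrating an expected maximum uniformly over continuation values. We apply this idea to opportunity costs. Pla et al.\ \cite{Pla} obtain sample complexity bounds that do not depend on the number of exogenous contexts, given a generative model. Covering the possible confidence bounds follows Jin et al.\ \cite{JYWJ}. Estimating the excess due to optimism only up to a multiplicative factor, so that the size of the cover enters a lower-order term, is in the spirit of Azar, Osband and Munos \cite{AOM}.

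Finally, our second counterexample adapts the familiar failure of a reused holdout set \cite{Dwork}.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The mean of a function $f$ under a distribution $\Lambda$ is $\Lambda f$. All functions are assumed measurable.

\section{Problem Formulation}
\subsection{Model}
We recall the model of \cite{CL}.

\textbf{Parameters.} The context space $\Theta$ is arbitrary and the action set $\A$ is finite. A pair $(\theta,a)$ has a conversion probability $\rho(\theta,a)\in[0,1]$, a reward $r(\theta,a)\le\rmax$, and a consumption $d(\theta,a)\in\{0,\dots,L\}$. All three are zero for the null action $\anull$. The actions feasible with budget $b\in\{0,\dots,LH\}$ are
\[
\A(b,\theta)=\{a\in\A: r(\theta,a)\ge0,\ d(\theta,a)\le b\}.
\]

\textbf{Dynamics.} The budgets $B_1,\dots,B_T\in[LH]$ form an arbitrary fixed sequence, and episode $t$ begins with $b_{1,t}=B_t$. In step $h\in[H]$, the DM sees a context $\theta_{h,t}\sim\Lambda_h$, drawn independently of the past, and chooses $A_{h,t}\in\A(b_{h,t},\theta_{h,t})$. It then observes a Bernoulli outcome $Y_{h,t}$ with mean $\rho(\theta_{h,t},A_{h,t})$. The reward and the next budget are
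\[
R_{h,t}=r(\theta_{h,t},A_{h,t})Y_{h,t},\qquad b_{h+1,t}=b_{h,t}-d(\theta_{h,t},A_{h,t})Y_{h,t}.
\]

\textbf{Knowledge on Model.} The functions $r,d$ are known, while $\rho$ and $\Lambda_1,\dots,\Lambda_H$ are not.

\begin{assumption}\label{ass:oracle}
An oracle takes $\delta'\in(0,1)$ and a sequence of triples $(\theta,A,Y)$, possibly collected adaptively. It returns functions $\UCB,\LCB:\Theta\times\A\to[0,1]$ that vanish at $\anull$. With probability at least $1-\delta'$ they are \emph{valid}, meaning that $\LCB\le\rho\le\UCB$ everywhere.
\end{assumption}

\begin{assumption}\label{ass:consume}
If $r(\theta,a)>0$, then $d(\theta,a)\ge1$.
\end{assumption}

\textbf{Objective.} Let $R_t=\sum_{h}R_{h,t}$, and let $\opt_t$ be the largest expected reward attainable in episode $t$ when the model is known. The regret is $\Reg(T)=\sum_{t=1}^T(\opt_t-R_t)$.

\subsection{Bellman Equations in Terms of Gains}
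For functions $u,\ell:\Theta\times\A\to[0,1]$ and a vector $p=(p_0,\dots,p_L)$ with $p_0=0$, define the \emph{gain}
\begin{equation}\label{eq:gain}
G_b[u,\ell,p](\theta)=\max_{a\in\A(b,\theta)}\big\{u(\theta,a)\,r(\theta,a)-\ell(\theta,a)\,p_{d(\theta,a)}\big\}.
\end{equation}
For fixed $u,\ell,p$, it depends on $b$ only through $b\wedge L$. If $p\ge0$, it lies in $[0,\rmax]$, since $\anull$ is feasible.

For a table $F:\{0,\dots,LH\}\to\mathbb{R}$, let $\Delta F(b)$ be the vector of \emph{opportunity costs} $p_j=F(b)-F(b-j)$, with $p_j=0$ for $j>b$. Suppressing the arguments $(\theta,a)$, we have
\begin{equation}\label{eq:backup}
F(b)+G_b[u,\ell,\Delta F(b)]=\max_{a\in\A(b,\theta)}\big\{ur+\ell F(b-d)+(1-\ell)F(b)\big\}.
\end{equation}
The right side is monotone in $F$, and adding a constant to $F$ adds the same constant to it.

The Bellman equations say that $\opt_t=U_1(B_t)$, where $U_{H+1}=0$ and
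\begin{equation}\label{eq:bellman}
U_h(b)=U_{h+1}(b)+\Lambda_h\,G_b[\rho,\rho,\Delta U_{h+1}(b)].
\end{equation}
By Assumption \ref{ass:consume}, $U_h(b)\le c_h(b):=\rmax\cdot(b\wedge(H-h+1))$.

\section{Online Algorithms}
\subsection{Algorithm Design}
Let $\J=\{1,1+n,1+2n,\dots\}$ with $n\ge2$. The period $n$ is the absolute constant $n_\alpha$ of \cite{CL}; with $n=1$ the oracle would never be called. By (\ref{eq:backup}), their algorithm \textsf{Mimic-Opt-DP} can be written as follows. Start with empty datasets $\mathcal S,\mathcal D$, with $\UCB_1=1$ and $\LCB_1=0$, and with tables $\hat U_{h,1}=0$. In episode $t$:
\begin{enumerate}
\item In each step $h$, play an action that attains $G_{b}[\UCB_t,\LCB_t,\Delta\hat U_{h+1,t}(b)](\theta_{h,t})$ for $b=b_{h,t}$. Ties are broken by a fixed rule.
\item If $t\in\J$, store the array $(\theta_{h,t})_{h\in[H]}$ in $\mathcal S$. Keep the confidence bounds and the tables unchanged.
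\item If $t\notin\J$, append the triples $(\theta_{h,t},A_{h,t},Y_{h,t})$ with $A_{h,t}\ne\anull$ to $\mathcal D$. For $s=t+1$, obtain $\UCB_s,\LCB_s$ from the oracle with inputs $\delta/s^2$ and $\mathcal D$. Set $\hat U_{H+1,s}=0$ and, for $h=H,\dots,1$,
\begin{equation}\label{eq:dp}
\hat U_{h,s}(b)=c_h(b)\wedge\Big(\hat U_{h+1,s}(b)+\hat\Lambda_{h,s}\,G_b[\UCB_s,\LCB_s,\Delta\hat U_{h+1,s}(b)]\Big),
\end{equation}
where $\hat\Lambda_{h,s}$ is the empirical distribution of the step-$h$ contexts in $\mathcal S$.
\end{enumerate}
For every $t\ge3$, we write $\hat\Lambda_{h,t}$ for the empirical distribution behind the tables used in episode $t$, and $m_t$ for its deterministic sample size. Thus (\ref{eq:dp}) holds for all $s\ge3$. Since $t-2$ or $t-1$ lies outside $\J$,
\begin{equation}\label{eq:m}
(t-2)/n\le|\J\cap[t-2]|\le m_t\le T.
\end{equation}
The total width in episode $t$ is $W_t=\sum_{h=1}^H(\UCB_t-\LCB_t)(\theta_{h,t},A_{h,t})$.

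\subsection{Main Results}
Two quantities measure the issues described in the introduction. The first counts the budget changes within pairs of episodes:
\[
N=|\{t\in\J\cap[T-1]:B_{t+1}\ne B_t\}|.
\]
The second limits how much the confidence bounds can depend on the stored contexts. Call $K\ge0$ an \emph{entropy bound} if, for each $3\le t\le T$, there is a list $\mathcal F_t$ of at most $e^K$ pairs $(u,\ell)$ of $[0,1]$-valued functions such that:
\begin{itemize}
\item $\mathcal F_t$ is deterministic or, more generally, independent of the $m_t$ stored arrays used in episode $t$;
\item almost surely, some pair in $\mathcal F_t$ is within $T^{-1/2}$ of $(\UCB_t,\LCB_t)$ in the supremum norm.
\end{itemize}
Take $K=\infty$ if there are no such finite lists. Under the independence asserted in \cite{CL}, the list $\mathcal F_t=\{(\UCB_t,\LCB_t)\}$ gives $K=0$.

\begin{theorem}\label{thm:main}
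Let $\delta\in(0,1)$ and $\iota=\log(6LHT/\delta)$, and let $K$ be an entropy bound. With probability at least $1-3\delta$, \textsf{Mimic-Opt-DP} satisfies
\[
\Reg(T)\le100\,\rmax LH\sqrt{nT\iota}+8\,\rmax L\sum_{t\in[T]\setminus\J}W_t+\rmax H\big(N+2nK\log(eT)\big).
\]
In particular, (\ref{eq:claim}) holds when $N=K=0$, and more generally when $N+K\log(eT)=O(L\sqrt T)$.
\end{theorem}

The proof is in Section \ref{sec:proof}. Appendix \ref{app:entropy} shows that $K$ grows only logarithmically in $T$ for the tabular, generalized linear and logistic oracles of \cite{CL}, with no dependence on $|\Theta|$ and no independence assumption. We do not estimate $K$ for their kernel, Gaussian process or neural oracles.

Neither additional term can be deleted.

\begin{proposition}\label{prop:counter}
Let $n=2$ and $\rmax=1$. For every $T$ there are instances of the following kinds, each with an oracle that is always valid.
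\begin{enumerate}
\item[(a)] $H=1$, $L=2$ and $K=0$. Surely, $\Reg(T)\ge T/4$ and $\sum_{t\in[T]\setminus\J}W_t\le1$.
\item[(b)] $H=2$, $L=1$ and $N=0$. With probability tending to one as $T\to\infty$, $\Reg(T)\ge T/200$ and $\sum_{t\in[T]}W_t\le4$.
\end{enumerate}
\end{proposition}

The instances are given in Appendix \ref{app:counter}. The constants in (\ref{eq:claim}) are absolute, so each part contradicts it.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Rescale so that $\rmax=1$, and assume $K<\infty$. We use three lemmas, proved in Appendices \ref{app:price}--\ref{app:episode}. The first bounds the opportunity costs.

\begin{lemma}\label{lem:price}
Every coordinate of every vector $\Delta\hat U_{h,t}(b)$ lies in $[0,2L]$.
\end{lemma}

For given $t\ge3$, $h$ and $b$, consider the optimistic gain and the true gain at the same opportunity costs:
\[
p=\Delta\hat U_{h+1,t}(b),\qquad \hat g=G_b[\UCB_t,\LCB_t,p],\qquad g=G_b[\rho,\rho,p].
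\]
When the bounds are valid, $0\le g\le\hat g\le1$. Put $\varepsilon_t=20L\sqrt{\iota/m_t}+K/m_t$. The second lemma is all that we need from the stored contexts.

\begin{lemma}\label{lem:gain}
With probability at least $1-2\delta$, the bounds are valid in every episode, and for all $3\le t\le T$, $h$ and $b$,
\begin{equation}\label{eq:sandwich}
\Lambda_hg-\varepsilon_t\ \le\ \hat\Lambda_{h,t}\,\hat g\ \le\ \Lambda_hg+2\Lambda_h(\hat g-g)+\varepsilon_t.
\end{equation}
\end{lemma}

Let $\E_t$ denote expectation given everything determined before the first request of episode $t$, including that episode's bounds and tables. The left inequality in (\ref{eq:sandwich}) compares the tables with the optimum, and the right one compares them with the algorithm's reward. Together they give the third lemma.

\begin{lemma}\label{lem:episode}
Suppose that the bounds in episode $t\ge3$ are valid and that (\ref{eq:sandwich}) holds for all $h,b$. Then $\opt_t\le\E_t[R_t+4LW_t]+2H\varepsilon_t$.
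\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Lemma \ref{lem:gain}, where every $\E_tW_t$ is nonnegative. Set aside episodes $1$, $2$, $T$ and those counted by $N$. In each of them, $\opt_t\le\E_tR_t+H$.

Every remaining $t\in\J$ has the same bounds, tables and budget as episode $t+1\in[T]\setminus\J$. Hence $\E_tW_t=\E_{t+1}W_{t+1}$. Summing Lemma \ref{lem:episode} over all remaining episodes gives
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\opt_t\le\sum_{t=1}^T\E_tZ_t+(N+3)H+2H\sum_{t=3}^T\varepsilon_t,\qquad Z_t:=R_t+8LW_t\mathbf 1(t\notin\J).
\end{equation}
By (\ref{eq:m}), $\sum_{t=3}^T\varepsilon_t\le40L\sqrt{nT\iota}+nK\log(eT)$.

On the whole probability space, $Z_t\in[-8LH,9LH]$. The Azuma--Hoeffding inequality (Proposition \ref{prop:conc}(a)) therefore gives $\sum_t\E_tZ_t\le\sum_tZ_t+13LH\sqrt{T\iota}$ with probability at least $1-\delta$. Substitute both estimates into (\ref{eq:sum}) and subtract $\sum_tR_t$.
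\end{proof}

\subsection{Benefits of Not Splitting the Data}
The proof never uses that $\mathcal S$ and $\mathcal D$ come from different episodes. Consider the simpler algorithm that, after \emph{every} episode, stores the contexts in $\mathcal S$ and then performs the update in Step 3. It needs no budget term.

\begin{cor}\label{cor:unsplit}
Let $K$ be an entropy bound for this algorithm. For arbitrary budgets, with probability at least $1-3\delta$,
\[
\Reg(T)\le100\,\rmax LH\sqrt{T\iota}+8\,\rmax L\sum_{t=1}^TW_t+2\,\rmax HK\log(eT).
\]
\end{cor}

\begin{proof}
Now $m_t=t-1$, and the three lemmas hold with the same proofs. Repeat the proof of Theorem \ref{thm:main} with $\J=\emptyset$, $N=0$, and $m_t\ge t-2$ in place of (\ref{eq:m}).
\end{proof}

As in (\ref{eq:claim}), the widths are summed over exactly the episodes whose data reach the oracle. The lists in Appendix \ref{app:entropy} are deterministic, so they serve this algorithm too.

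\begin{thebibliography}{99}
\bibitem{AOM} M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem{Azuma} K. Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.
\bibitem{BKS} A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. \emph{FOCS}, 2013.
\bibitem{CL} W. C. Cheung and Z. Li. Episodic contextual bandits with knapsacks under conversion models. arXiv:2507.06859, 2025.
\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015. arXiv:1506.02629.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{JYWJ} C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020. arXiv:1907.05388.
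\bibitem{LS} Z. Li and G. Stoltz. Contextual bandits with knapsacks for a conversion model. \emph{NeurIPS}, 2022.
\bibitem{Merlis} N. Merlis. Reinforcement learning with lookahead information. \emph{NeurIPS}, 2024. arXiv:2406.02258.
\bibitem{Pla} C. Pla, H. Richard, M. Abeille and V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170, 2026.
\bibitem{TvR} K. T. Talluri and G. J. van Ryzin. \emph{The Theory and Practice of Revenue Management}. Springer, 2004.
\end{thebibliography}

\appendix
\section{Supplemental Discussions}
\subsection{Entropy Bounds for Standard Oracles}\label{app:entropy}
We obtain deterministic lists by rounding the parameters of the oracle's output. All bounds are clipped to $[0,1]$, as Assumption \ref{ass:oracle} requires.

\textbf{Tabular oracles.} The bounds in \cite[Appendix A.2.1]{CL} depend only on $a$, or only on $(h,a)$. Rounding their values down to multiples of $T^{-1/2}$ gives $K=2|\A|\log(2T)$ and $K=2H|\A|\log(2T)$, respectively. Up to logarithms, the resulting terms are $\rmax H|\A|$ and $\rmax H^2|\A|$. The auction bounds in \cite[Table 2]{CL} already contain terms at least this large.

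\textbf{Generalized linear and logistic oracles.} At non-null actions, the bounds in \cite[Appendices A.2.2 and A.2.3]{CL} have the form
\[
\sigma\big(\phi(\theta,a)^\top\mu\big)\pm\|Q\phi(\theta,a)\|_2 .
\]
The link $\sigma$ and the feature map $\phi$ are fixed, while $\mu\in\mathbb R^k$ and $Q\in\mathbb R^{k\times k}$ depend on the data. Let $C\ge1$ bound the Lipschitz constant of $\sigma$, the norm $\|\phi\|_2$, and the absolute values of the entries of $\mu$ and $Q$. Rounding these $k+k^2$ entries to multiples of $\xi$ changes the bounds by at most $(C^2\sqrt k+Ck)\xi\le2kC^2\xi$. Taking $\xi=1/(2kC^2\sqrt T)$ gives $K=O(k^2\log(2kCT))$.

For those regularized estimators, $C$ is polynomial in the problem parameters. The resulting term is thus $\rmax Hk^2$ up to logarithms. This is larger than the additive term $\rmax Hk$ claimed in \cite[Table 2]{CL}, but leaves the terms of order $\sqrt T$ unchanged.

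\subsection{The Instances of Proposition \ref{prop:counter}}\label{app:counter}
Here $\J$ is the set of odd episodes.

\textbf{(a) Alternating budgets.} One context occurs, and there are two non-null actions, each with $d=2$. Their pairs $(r,\rho)$ are $(1,0)$ and $(1/2,1)$. Let $B_t=2$ for odd $t$ and $B_t=1$ for even $t$. On empty data, the oracle returns the interval $[0,1]$ for both actions.

Only $\anull$ is feasible in even episodes, so $\mathcal D$ stays empty. The bounds are therefore deterministic, and $K=0$. We have $W_2=1$ from the initialization, and $W_t=0$ for all other even $t$. In odd episodes the algorithm plays the first action and earns $0$, while $\opt_t=1/2$. Hence $\Reg(T)\ge T/4$. \qed

\textbf{(b) An oracle that recovers the stored contexts.} Let $B_t=1$ for all $t$, and let $M=T^3$. The first context is a fixed symbol $\theta_0$. The second context $v$ is uniform on $V=\{i/(4M):i\in[M]\}$, with mean $\bar v=(M+1)/(8M)\le1/4$. The non-null actions are the fractions $z\in[0,1/2]$ with denominator at most $8MT$. Each consumes one unit, and
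\[
r(\theta_0,z)=\frac{1+z}2,\qquad\rho(\theta_0,z)=1-z,\qquad r(v,z)=1,\qquad\rho(v,z)=v .
\]
The first step is a quadratic scoring rule. At opportunity cost $p$, action $z$ gains
\begin{equation}\label{eq:score}
(1-z)\Big(\frac{1+z}2-p\Big)=\frac{(1-p)^2-(z-p)^2}2 .
\end{equation}
If $p$ is itself an action, it is the unique maximizer, and it beats $\anull$. The true opportunity cost is $\bar v$, which is an action.

The oracle reads the successive actions $z_0,z_1,\dots$ that $\mathcal D$ records at $\theta_0$. For each $m\ge1$, it \emph{marks} the number $mz_m-(m-1)/2$ if that number belongs to $V$. It returns $\UCB=\LCB=\rho$, except that $\UCB(v,z)=1/2$ when $v$ is marked. These bounds are always valid.

Let $v_i$ be the second context of episode $2i-1$. We claim that in episodes $2m+1$ and $2m+2$, for $m\ge1$, the marked set is $\{v_1,\dots,v_{m-1}\}$. For $m=1$, the oracle has seen only the action $z_0$ from episode $2$, so nothing is marked. If the claim holds for $m$, then (\ref{eq:dp}) gives, in these two episodes, $\hat U_{2,t}(0)=0$ and
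\[
\hat U_{2,t}(1)=\frac1m\Big(\frac{m-1}2+u_m\Big),\qquad u_m=\begin{cases}1/2&\text{if $v_m$ is already marked,}\\ v_m&\text{otherwise.}\end{cases}
\]
This number is an action. By (\ref{eq:score}) it is played in both episodes, and it is recorded as $z_m$. The oracle then computes $mz_m-(m-1)/2=u_m$, which proves the claim for $m+1$.

For $m\ge4$ we have $z_m\ge3/8$. In the second step, the algorithm plays a non-null action whenever its budget allows, which is optimal. By (\ref{eq:score}), every episode $t\ge9$ thus has
\[
\opt_t-\E_tR_t=(z_m-\bar v)^2/2\ge1/128 .
\]
Since $R_t\in[0,1]$, Proposition \ref{prop:conc}(a) gives $\Reg(T)\ge(T-8)/128-T^{2/3}$ with probability tending to one. This exceeds $T/200$ for large $T$.

Finally, the $T$ second contexts are distinct with probability at least $1-1/(2T)$. In that case no arriving context is marked, so $W_t=0$ for $t\ge3$, while $W_1+W_2\le4$. \qed

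This oracle is contrived. It shows that Assumption \ref{ass:oracle} alone is insufficient, and does not suggest that standard oracles behave in this way.

\section{Proofs}
We need two standard tail bounds.

\begin{proposition}\label{prop:conc}
Let $x>0$.
\begin{enumerate}
\item[(a)] (Azuma--Hoeffding \cite{Azuma,Hoeffding}.) Suppose that $X_1,\dots,X_m$ are adapted to a filtration $(\mathcal H_i)$ and take values in an interval of length $s$. Then $\sum_i(\E[X_i\mid\mathcal H_{i-1}]-X_i)\le s\sqrt{mx/2}$ with probability at least $1-e^{-x}$.
\item[(b)] (Hoeffding and Chernoff.) Let $\hat\Lambda$ be the empirical distribution of $m$ independent samples from $\Lambda$, and let $f$ be a fixed function with values in $[0,1]$. Then
\[
\Pr\big(|\hat\Lambda f-\Lambda f|>\sqrt{x/m}\big)\le2e^{-x},\qquad\Pr\big(\hat\Lambda f>2\Lambda f+x/m\big)\le e^{-x}.
\]
\end{enumerate}
\end{proposition}

The first bound in (b) follows from (a). The second is Markov's inequality for $e^{m\hat\Lambda f}$, because $\Lambda e^f\le1+2\Lambda f\le e^{2\Lambda f}$. Throughout the proofs below, $\rmax=1$.

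\subsection{Proof of Lemma \ref{lem:price}}\label{app:price}
The initial tables are zero. For the others, drop $t$ and use backward induction from $\hat U_{H+1}=0$. Suppose that $F=\hat U_{h+1}$ is nonnegative and has opportunity costs in $[0,2L]$.

Each expression maximized in (\ref{eq:backup}) is nonnegative and nondecreasing in $b$, and both $\A(b,\theta)$ and $c_h(b)$ grow with $b$. Hence $\hat U_h$ is nonnegative and nondecreasing.

Now let $j\le b\wedge L$. If $b\le2L$, then $\hat U_h(b)-\hat U_h(b-j)\le c_h(b)\le2L$. If $b>2L$, the budgets $b$ and $b-j$ have the same feasible actions. Passing from $b-j$ to $b$ raises each expression in (\ref{eq:backup}) by at most $2L$, and raises $c_h$ by at most $L$. The bound $2L$ survives the maximum, the average and the minimum in (\ref{eq:dp}). \qed

\subsection{Proof of Lemma \ref{lem:gain}}\label{app:gain}
The bounds are valid in all episodes except with probability $\sum_{t\ge2}\delta/t^2\le\delta$. We apply the Hoeffding bound to $g$ and the Chernoff bound to $f=\hat g-g$, after rounding both.

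Let $\eta=T^{-1/2}$ and $x=2L\iota$. Consider the vectors $p'$ with $p'_0=0$ whose other coordinates are multiples of $L\eta$ in $[0,2L]$. There are at most $(3T)^L$ of them. For each $t,h,b\wedge L,p'$ and each $(u,\ell)\in\mathcal F_t$, put
\[
g'=G_b[\rho,\rho,p'],\qquad f'=\big(G_b[u,\ell,p']-g'\big)_+ .
\]
Given $\mathcal F_t$, these are fixed $[0,1]$-valued functions, and the stored contexts retain their distribution. By Proposition \ref{prop:conc}(b), all the inequalities
\[
|\hat\Lambda_{h,t}g'-\Lambda_hg'|\le\sqrt{x/m_t},\qquad\hat\Lambda_{h,t}f'\le2\Lambda_hf'+(K+x)/m_t
\]
hold together, except with probability $TH\cdot2L\cdot(3T)^L\cdot3e^{-x}\le\delta e^{(L+1)\iota-x}\le\delta$.

Assume both good events. By Lemma \ref{lem:price}, we can round $p$ down to such a vector $p'$. Choose $(u,\ell)\in\mathcal F_t$ within $\eta$ of $(\UCB_t,\LCB_t)$. By (\ref{eq:gain}), these replacements move $g$ by at most $L\eta$, and $\hat g$ by at most $\eta+2L\eta+L\eta\le4L\eta$. Since $f\ge0$, we get $|f-f'|\le5L\eta$. Therefore
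\[
|\hat\Lambda_{h,t}g-\Lambda_hg|\le\sqrt{x/m_t}+2L\eta,\qquad0\le\hat\Lambda_{h,t}f\le2\Lambda_hf+(K+x)/m_t+15L\eta .
\]
If $x\le m_t$, adding these estimates gives (\ref{eq:sandwich}), because $2\sqrt{x/m_t}+17L\eta+K/m_t\le\varepsilon_t$. If $x>m_t$, then $\varepsilon_t>1$, and (\ref{eq:sandwich}) follows from $0\le g\le\hat g\le1$. \qed

\textbf{Remark.} The rounding serves only to handle the dependence overlooked in \cite{CL}. Under the independence asserted there, $\hat g$ is independent of the stored step-$h$ contexts. Hoeffding's inequality for $\hat g$, with a union bound over $(t,h,b)$, then gives $|\hat\Lambda_{h,t}\hat g-\Lambda_h\hat g|\le\varepsilon_t$. As $g\le\hat g$, this already implies (\ref{eq:sandwich}).

\subsection{Proof of Lemma \ref{lem:episode}}\label{app:episode}
Condition on the start of episode $t$, so that the bounds and tables are fixed, and drop the index $t$.

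\emph{The optimum.} We show that $U_h\le\hat U_h+(H-h+1)\varepsilon$. This holds for $h=H+1$. If it holds for $h+1$, then (\ref{eq:bellman}), the monotonicity of (\ref{eq:backup}), and the left inequality in (\ref{eq:sandwich}) give
\[
U_h(b)\le\hat U_{h+1}(b)+\Lambda_hg+(H-h)\varepsilon\le\hat U_{h+1}(b)+\hat\Lambda_h\hat g+(H-h+1)\varepsilon .
\]
Since also $U_h\le c_h$, the claim for $h$ follows from (\ref{eq:dp}). Thus $\opt\le\hat U_1(B)+H\varepsilon$.

\emph{The algorithm.} Fix $h$ and $b$. Evaluate $q=\rho\,(r-p_d)$ and $w=\UCB-\LCB$ at the action that the algorithm plays on context $\theta$. Then $q\le g$. This action attains $\hat g$, so Lemma \ref{lem:price} gives
\[
\hat g-q=(\UCB-\rho)\,r+(\rho-\LCB)\,p_d\le2Lw .
\]
Hence $g+2(\hat g-g)\le q+2(\hat g-q)\le q+4Lw$. By (\ref{eq:dp}) and the right inequality in (\ref{eq:sandwich}),
\[
\hat U_h(b)\le\hat U_{h+1}(b)+\Lambda_h(q+4Lw)+\varepsilon .
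\]
Starting step $h$ with budget $b$, the expected value of the step's reward plus $\hat U_{h+1}(b_{h+1})$ is exactly $\hat U_{h+1}(b)+\Lambda_hq$, and the expected width is $\Lambda_hw$. Put $b=b_h$, take expectations and sum over $h$. The table values telescope, leaving
\[
\hat U_1(B)\le\E[R+4LW]+H\varepsilon .
\]
Combining this with $\opt\le\hat U_1(B)+H\varepsilon$ proves the lemma. \qed

\end{document}
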